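\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\fnr}{\mathrm{FNR}}
\newcommand{\pfdr}{\mathrm{pFDR}}
\newcommand{\pfnr}{\mathrm{pFNR}}
\newcommand{\Lam}{\widetilde{\Lambda}^{(j)}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\qmq}[1]{\quad\mbox{#1}\quad}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{{\bf\Large A short proof of sequential step down FDR and pFDR control under arbitrary dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Hankin and Bartroff's bounds on the false discovery rate~(FDR) and false nondiscovery rate~(FNR) of the sequential step down procedure under arbitrary dependence. The existing proof reduces the problem to a linear program and appeals to Guo and Rao's solution of a closely related one. Ours needs no optimization: we bound the amount by which a single rejection can raise the false discovery proportion, and then sum by parts. The same argument covers the positive false discovery rate~(pFDR) and truncated procedures, and shows when the fixed-sample bound is attained.
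\end{abstract}

\section{Introduction}

Step up and step down procedures for testing $J\ge2$ null hypotheses have different worst case behavior when nothing is known about the dependence between the tests. For the step up procedure of \citet{BH95}, the nominal false discovery rate~(FDR) is inflated by at most the factor $\sum_{k=1}^J1/k$, and this has a short proof \citep{BY01}. For step down procedures \citet{GR08} found a smaller bound, by an optimization argument related to the knapsack problem. \citet[hereafter HB]{HB24} carried that bound over to the sequential step down procedure of \citet{B18}. Their main result, restated here as Theorem~\ref{thm:fdr}, controls the FDR and the false nondiscovery rate~(FNR) simultaneously.

The only earlier proof that we know of has three parts. The FDR is expanded in the probabilities of all configurations, where a configuration records the number of rejections, which true nulls are rejected, and the level of each. A lemma of Guo and Rao rules out the impossible configurations. The resulting linear program is then bounded by Guo and Rao's optimization. (We follow the account in HB's Appendix~A, which cites the last two parts without reproducing them.)

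This paper replaces all three parts by one observation. List the rejections in the order in which they are made, and follow the fraction of them that are erroneous. A correct rejection cannot raise this fraction. An erroneous rejection in place $k\ge2$, preceded by $u$ correct ones, raises it by
\[
\Bigl(1-\frac uk\Bigr)-\Bigl(1-\frac u{k-1}\Bigr)=\frac{u}{k(k-1)}.
\]
If there are $m_0$ true nulls then $u\le k-1$ and $u\le J-m_0$, and these two inequalities produce the two sums in the Guo--Rao bound~\eqref{Dm}. Each true null can therefore be charged an amount that depends only on its own place in the list, and its expected charge is bounded using its own data stream alone.

The ingredients have precedents. \citet[Lemmas~3.1 and 4.1]{LGSF17} telescope the false discovery proportion along successive rejections and compute the same increments. They use them for fixed sequence procedures under independence or negative dependence, and \citet{GGLS26} use the decomposition again under independence. Summing by parts against marginal error bounds is a standard way to handle arbitrary dependence; compare \citet{BY01}, \citet{LR05}, and \citet{BR08}. What we add is that the increments are dominated by deterministic, nonincreasing weights which give exactly the Guo--Rao constant. The constant, the procedures, and the three theorems below belong to the authors cited above.

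Section~\ref{sec:setup} fixes notation. Section~\ref{sec:untrunc} describes the open-ended procedure and states the main theorem and its pFDR version. Section~\ref{sec:trunc} treats truncated procedures and attainment of the bound, and Section~\ref{sec:conc} concludes. The proofs, which rely on no outside results, are in the Appendix, and Table~\ref{tab:thms} says where to find each one.

\begin{table}[ht]
\centering
\caption{The error control theorems and their proofs}\label{tab:thms}
\medskip
\begin{tabular}{l|c|c|c}
Procedure and metrics&Here&In HB&Proof\\\hline
Untruncated, FDR/FNR&Theorem~\ref{thm:fdr}&Theorem 3.1&Appendix~\ref{app:main}\\
Untruncated, pFDR/pFNR&Theorem~\ref{thm:pfdr}&Theorem 3.2&Appendix~\ref{app:other}\\
Truncated, FDR and pFDR&Theorem~\ref{thm:trunc}&Theorems 4.1, 4.2&Appendix~\ref{app:other}
\end{tabular}
\end{table}

\section{Set up}\label{sec:setup}

\subsection{Data Streams, Hypotheses, and Error Metrics}

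We keep HB's setting. Write $[J]=\{1,\ldots,J\}$, and $\vee$ and $\wedge$ for maximum and minimum. Stream $j\in[J]$ is a sequence $X_1^{(j)},X_2^{(j)},\ldots$ whose law is determined by a parameter $\theta^{(j)}\in\Theta^{(j)}$. Its null hypothesis $H^{(j)}$ and alternative $G^{(j)}$ are disjoint subsets of $\Theta^{(j)}$. We call $H^{(j)}$ \emph{true} when $\theta^{(j)}\in H^{(j)}$ and \emph{false} when $\theta^{(j)}\in G^{(j)}$; it may be neither. For $\theta=(\theta^{(1)},\ldots,\theta^{(J)})$ in $\Theta=\prod_j\Theta^{(j)}$, let $m_0$ and $m_1$ count the true and the false nulls. Throughout, $P_\theta$ and $E_\theta$ refer to an arbitrary joint distribution of the streams having the marginal laws given by $\theta$.

Suppose a procedure makes $R$ rejections in all, rejects $V$ true nulls, and accepts $W$ false nulls. Its error metrics are
\[
\fdr(\theta)=E_\theta\Bigl(\frac{V}{R\vee1}\Bigr),\qquad
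\fnr(\theta)=E_\theta\Bigl(\frac{W}{(J-R)\vee1}\Bigr).
\]
The positive versions $\pfdr(\theta)$ \citep{S02} and $\pfnr(\theta)$ are the same expectations conditioned on $R>0$ and on $R<J$, respectively.

\subsection{Test Statistics and Critical Values}

\emph{Step values} are vectors $\bm\alpha=(\alpha_1,\ldots,\alpha_J)$ with $0<\alpha_1\le\cdots\le\alpha_J$, and we put $\alpha_0=0$. Each stream has a statistic $\Lam(n)$, computed from its first $n$ observations. As in HB, the tilde indicates that the statistics have been standardized by increasing transformations, so that all streams share the critical values
\[
a_1\le\cdots\le a_J\le b_J\le\cdots\le b_1.
\]
The statistics are \emph{implemented with step values} $\bm\alpha,\bm\beta$ if, for all $j,k\in[J]$,
\begin{align}
P_\theta\bigl(\exists n:\ \Lam(n)\ge b_k\mbox{ and }\Lam(n')>a_1\ \forall n'<n\bigr)&\le\alpha_k\quad\mbox{when $H^{(j)}$ is true},\label{typeI}\\
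P_\theta\bigl(\exists n:\ \Lam(n)\le a_k\mbox{ and }\Lam(n')<b_1\ \forall n'<n\bigr)&\le\beta_k\quad\mbox{when $H^{(j)}$ is false}.\label{typeII}
\end{align}
These are HB's conditions (10)--(11). Each involves a single stream.

\section{Procedures controlling type I and II error metrics}\label{sec:untrunc}

\subsection{The Generic Sequential Step Down Procedure}\label{sec:proc}

A stream is \emph{active} until its null has been rejected or accepted. At each time $n=1,2,\ldots$ at which some stream is active, let $r$ and $c$ count the earlier rejections and acceptances, and do the following.
\begin{enumerate}
\item Observe the active streams and sort their statistics $\Lam(n)$, breaking ties by any rule.
\item\label{rej} Going down the sorted list from the top, compare the statistics with $b_{r+1},b_{r+2},\ldots$ in turn. Reject each null whose statistic is at least its critical value, halting at the first failure.
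\item\label{acc} Going up the same list from the bottom, compare the statistics with $a_{c+1},a_{c+2},\ldots$ in turn. Accept each null whose statistic is at most its critical value, halting at the first failure.
\end{enumerate}
This is the procedure of \citet{B18} and HB, whose ``stages'' end at exactly those times when a decision is made. Like theirs, the description presumes that no null qualifies for both decisions at once. This is automatic if $a_J<b_J$, and Remark~\ref{rem:ties} shows that Theorem~\ref{thm:fdr} holds however such a conflict is resolved.

\subsection{Control of FDR/FNR and pFDR/pFNR}

Put $D(\bm\alpha,0)=0$ and, for $m\in[J]$,
\begin{equation}\label{Dm}
D(\bm\alpha,m)=m\left(\sum_{k=1}^{J-m+1}\frac{\alpha_k-\alpha_{k-1}}{k}+(J-m)\sum_{k=J-m+2}^{J}\frac{\alpha_k-\alpha_{k-1}}{k(k-1)}\right).
\end{equation}
Let $D(\bm\alpha)=\max_{0\le m\le J}D(\bm\alpha,m)$, which is positive since $D(\bm\alpha,J)=J\alpha_1$.

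\begin{theorem}[Hankin and Bartroff]\label{thm:fdr}
Let the procedure of Section~\ref{sec:proc} be implemented with step values $\bm\alpha,\bm\beta$. For every $\theta\in\Theta$ and every dependence between the streams,
\[
\fdr(\theta)\le D(\bm\alpha,m_0)\le D(\bm\alpha)\qmq{and}\fnr(\theta)\le D(\bm\beta,m_1)\le D(\bm\beta).
\]
Consequently, for $q_1,q_2\in(0,1)$, implementing it with $q_1\bm\alpha/D(\bm\alpha)$ and $q_2\bm\beta/D(\bm\beta)$ gives $\fdr(\theta)\le q_1$ and $\fnr(\theta)\le q_2$.
\end{theorem}

\begin{theorem}[Hankin and Bartroff]\label{thm:pfdr}
Fix $\theta$ and any dependence between the streams. Suppose that the procedure of Section~\ref{sec:proc}, as implemented, has $P_\theta(R>0)\ge\gamma_1>0$ and $P_\theta(R<J)\ge\gamma_2>0$.
\begin{enumerate}
\item If its step values are $\bm\alpha,\bm\beta$, then
\[
\pfdr(\theta)\le\frac{D(\bm\alpha,m_0)}{P_\theta(R>0)}\le\frac{D(\bm\alpha)}{\gamma_1},\qquad
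\pfnr(\theta)\le\frac{D(\bm\beta,m_1)}{P_\theta(R<J)}\le\frac{D(\bm\beta)}{\gamma_2}.
\]
\item If they are $q_1\gamma_1\bm\alpha/D(\bm\alpha)$ and $q_2\gamma_2\bm\beta/D(\bm\beta)$, then $\pfdr(\theta)\le q_1$ and $\pfnr(\theta)\le q_2$.
\item One may take $\gamma_i=\max_j\gamma_{ij}$, $i=1,2$, whenever these are positive, where
\begin{align*}
\gamma_{1j}&=P_\theta\bigl(\exists n:\ \Lam(n)\ge b_1\mbox{ and }\Lam(n')>a_J\ \forall n'<n\bigr),\\
\gamma_{2j}&=P_\theta\bigl(\exists n:\ \Lam(n)\le a_1\mbox{ and }\Lam(n')<b_J\ \forall n'<n\bigr).
\end{align*}
\end{enumerate}
\end{theorem}

\section{Truncated, rejective procedures}\label{sec:trunc}

\subsection{Control of FDR and pFDR}

The \emph{rejective} procedure omits step~\ref{acc}, runs no further than a fixed time $\overline N$, and then accepts the nulls that remain. It is \emph{implemented with step values} $\bm\alpha$ if, for all $j,k\in[J]$,
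\begin{equation}\label{typeI.trunc}
P_\theta\bigl(\exists n\le\overline N:\ \Lam(n)\ge b_k\bigr)\le\alpha_k\quad\mbox{when $H^{(j)}$ is true}.
\end{equation}

\begin{theorem}[Hankin and Bartroff]\label{thm:trunc}
The assertions about FDR in Theorem~\ref{thm:fdr} and about pFDR in Theorem~\ref{thm:pfdr} hold for the rejective procedure, with no conditions involving $\bm\beta$ or $\gamma_2$, and with $\gamma_{1j}=P_\theta(\exists n\le\overline N:\Lam(n)\ge b_1)$.
\end{theorem}

\subsection{When the bound is attained}

Taking $\overline N=1$, $\Lam(1)=-p_j$, and $b_k=-\alpha_k$ gives the fixed-sample step down procedure for $p$-values $p_1,\ldots,p_J$. Condition~\eqref{typeI.trunc} then holds if the $p$-values are \emph{valid}, meaning that $P_\theta(p_j\le t)\le t$ for all $t\in[0,1]$ and all true $H^{(j)}$. In this setting Guo and Rao's optimization supplies a maximizer as well as a bound. The next result, which is not needed for the theorems, shows that our proof also identifies the extremal cases.

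\begin{proposition}\label{prop:sharp}
Let $\alpha_J<1$, $m_0\in[J]$, $s=J-m_0$, and $\delta_k=\alpha_k-\alpha_{k-1}$. If
\begin{equation}\label{sharp}
m_0\alpha_{s+1}\le1\qmq{and}\delta_{s+1}\ge\cdots\ge\delta_J,
\end{equation}
then the fixed-sample procedure has $\fdr=D(\bm\alpha,m_0)$ under some joint distribution of valid $p$-values with $m_0$ true nulls. For $m_0<J$, condition~\eqref{sharp} is also necessary for this.
\end{proposition}

For example, the Benjamini--Hochberg values $\alpha_k=qk/J$ satisfy \eqref{sharp} for every $m_0$ when $q\le4J/(J+1)^2$.

\section{Conclusion}\label{sec:conc}

The coefficient of $\alpha_k-\alpha_{k-1}$ inside the parentheses in \eqref{Dm} is the most that the $k$th rejection can add to the false discovery proportion. With this interpretation, the sequential and fixed-sample bounds follow from linearity of expectation. The proof uses only one property of the procedure: each true null is among the first $k$ rejections with probability at most $\alpha_k$. Any other procedure with that property obeys the same FDR bound.

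\section*{Appendix}
\appendix

\section{Proof of Theorem~\ref{thm:fdr}}\label{app:main}

Fix $\theta$ and drop it from the notation. Let $\mT$ index the true nulls, and assume $m_0\ge1$ since otherwise $V=0$. Number the rejections $1,\ldots,R$ in the order in which they are made, so that simultaneous ones are numbered from the top of the sorted list down. Let $K_j$ be the number given to $H^{(j)}$, with $K_j=J+1$ if it is never rejected. Define
\[
w_1=1,\qquad w_k=\frac1k\Bigl(1\wedge\frac{J-m_0}{k-1}\Bigr)\quad(2\le k\le J),\qquad w_{J+1}=0.
\]
These weights are nonincreasing, and \eqref{Dm} reads $D(\bm\alpha,m_0)=m_0\sum_{k=1}^Jw_k(\alpha_k-\alpha_{k-1})$.

\medskip\noindent\emph{The cost of one rejection.}
Let $Q_k$ be the fraction of true nulls among the first $k$ rejections, with $Q_0=0$. If the $k$th rejection is not of a true null, then $Q_k\le Q_{k-1}$. If it is, then $Q_k-Q_{k-1}\le w_k$. This is clear for $k=1$. For $k\ge2$, the number $u$ of earlier rejections that are not of true nulls is at most $(k-1)\wedge(J-m_0)$, so
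\[
Q_k-Q_{k-1}=\Bigl(1-\frac uk\Bigr)-\Bigl(1-\frac u{k-1}\Bigr)=\frac{u}{k(k-1)}\le w_k.
\]
Summing over $k\le R$ gives
\begin{equation}\label{path}
\frac{V}{R\vee1}=Q_R\le\sum_{j\in\mT}w_{K_j}.
\end{equation}

\noindent\emph{The place of one true null.}
Suppose $K_j\le k\le J$, and let $n$ be the time at which $H^{(j)}$ is rejected. By step~\ref{rej}, $\Lam(n)\ge b_{K_j}\ge b_k$. Also $\Lam(n')>a_1$ for all $n'<n$. Otherwise this statistic and all those below it in the list at time $n'$ would be at most $a_1$, the smallest critical value, and step~\ref{acc} would have ended stream $j$ at time $n'$. Thus the event in \eqref{typeI} occurs, and so
\begin{equation}\label{rank}
P(K_j\le k)\le\alpha_k\qmq{for all}j\in\mT,\ k\in[J].
\end{equation}

\noindent\emph{Summation by parts.}
We have $w_{K_j}=\sum_{k=1}^J(w_k-w_{k+1})\bm1\{K_j\le k\}$, with nonnegative coefficients. Hence \eqref{path} and \eqref{rank} give
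\begin{equation}\label{parts}
\begin{split}
\fdr&\le\sum_{j\in\mT}\sum_{k=1}^J(w_k-w_{k+1})P(K_j\le k)\le m_0\sum_{k=1}^J(w_k-w_{k+1})\alpha_k\\
&=m_0\sum_{k=1}^Jw_k(\alpha_k-\alpha_{k-1})=D(\bm\alpha,m_0).
\end{split}
\end{equation}

For the FNR, negate the statistics, replace $(a_k,b_k)$ by $(-b_k,-a_k)$, and exchange $H^{(j)}$ with $G^{(j)}$ and $\bm\alpha$ with $\bm\beta$. This interchanges steps~\ref{rej} and \ref{acc}, and conditions \eqref{typeI} and \eqref{typeII}. So \eqref{parts} yields $E(W/(A\vee1))\le D(\bm\beta,m_1)$, where $A$ is the number of acceptances. Since $A\le J-R$, with equality if the procedure terminates, $\fnr\le D(\bm\beta,m_1)$. The last assertion of the theorem follows from $D(t\bm\alpha)=tD(\bm\alpha)$ for $t>0$. \qed

\begin{remark}\label{rem:ties}
If some nulls qualify under both steps~\ref{rej} and \ref{acc}, they form a block of the sorted list on which every statistic equals $a_J=b_J$. Give each of them either decision, and reorder this tied block so that the rejected lie above the accepted. The $k$th rejection still has statistic at least $b_k$, the $k$th acceptance has statistic at most $a_k$, and every stream that qualifies for a decision ends. The proof uses nothing else about the procedure.
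\end{remark}

\begin{remark}
HB point out that Guo and Rao bound the probability of each separate level by $\alpha_k-\alpha_{k-1}$, whereas \eqref{typeI} bounds only cumulative probabilities. The cumulative constraints allow more distributions, so the value of Guo and Rao's program does not by itself bound the FDR under them. In \eqref{parts} it is the monotonicity of $w_k$ that makes the cumulative constraints sufficient.
\end{remark}

\begin{remark}
The right side of \eqref{path} bounds every $Q_k$, so in fact $E(\max_{0\le k\le R}Q_k)\le D(\bm\alpha,m_0)$. This is control of the ``SupFDR'' studied in online testing \citep[e.g.,][]{FXR24}. In particular, the FDR bound holds for the rejections accumulated by any interim time, even one chosen from the data.
\end{remark}

\section{Proofs of Theorems~\ref{thm:pfdr} and \ref{thm:trunc}}\label{app:other}

Parts 1 and 2 of Theorem~\ref{thm:pfdr} follow from Theorem~\ref{thm:fdr}, the homogeneity of $D$, and the identities $\pfdr=\fdr/P(R>0)$ and $\pfnr=\fnr/P(R<J)$. For part 3, consider the event defining $\gamma_{1j}$. On it, $H^{(j)}$ is not accepted before time $n$, since acceptance requires a statistic at most $a_J$. If stream $j$ is still active at time $n$, its statistic and all those above it are at least $b_1$, so step~\ref{rej} rejects $H^{(j)}$. Hence $P(R>0)\ge\gamma_{1j}$, and symmetrically $P(R<J)\ge\gamma_{2j}$.

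For Theorem~\ref{thm:trunc}, inequality \eqref{path} is unchanged. If $K_j\le k$ then $\Lam(n)\ge b_k$ for some $n\le\overline N$, so \eqref{typeI.trunc} gives \eqref{rank}, and \eqref{parts} follows. The pFDR bounds again follow on dividing by $P(R>0)$. Finally, if $\Lam(n)\ge b_1$ for some $n\le\overline N$ then $H^{(j)}$ is rejected by time $n$, so $P(R>0)\ge\gamma_{1j}$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}

Assume \eqref{sharp}. Then there is a random variable $L\in\{0,\ldots,J\}$ with
\[
P(L=k)=m_0\delta_k\quad(1\le k\le s),\qquad P(L\ge k)=m_0\delta_k\quad(s<k\le J),
\]
because these tail probabilities are nonincreasing and they give $P(L\ge1)=m_0\alpha_{s+1}\le1$. Form a list of $L$ distinct hypotheses. If $L\ge1$, fill its first $(L-1)\wedge s$ places from outside $\mT$, and the rest by sampling uniformly without replacement from $\mT$. Give the hypothesis in place $k$ the $p$-value $\alpha_k$, and every unlisted hypothesis the $p$-value $1$.

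A place $k\le s$ holds a true null exactly when $L=k$, and a place $k>s$ does so exactly when $L\ge k$. Each true null therefore occupies place $k$ with probability $\delta_k$. Its $p$-value is valid, since $\sum_{k:\alpha_k\le t}\delta_k\le t$. The procedure rejects precisely the listed hypotheses, and along the list each bound on $Q_k-Q_{k-1}$ used for \eqref{path} is an equality. Hence $\fdr=m_0\sum_kw_k\delta_k=D(\bm\alpha,m_0)$.

Conversely, suppose that $s\ge1$ and $\fdr=D(\bm\alpha,m_0)$. Let $F_k$ be the event that there is a $k$th rejection and it is of a true null. The weights are now strictly decreasing, so equality in \eqref{parts} forces equality throughout \eqref{rank}, and thus $P(F_k)=m_0\delta_k$. It also forces almost sure equality in \eqref{path}, and so in each bound on $Q_k-Q_{k-1}$. Outside a null set this has two consequences. First, no rejection from outside $\mT$ follows one from $\mT$, since that would strictly lower $Q_k$. Second, on $F_k$ exactly $(k-1)\wedge s$ earlier rejections are from outside $\mT$. Therefore $F_1,\ldots,F_{s+1}$ are disjoint and $F_{s+1}\supseteq\cdots\supseteq F_J$, up to null sets. Taking probabilities gives \eqref{sharp}. \qed

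\end{document}
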